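\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\def\A{\mathbf{A}}\def\G{\mathbf{G}}\def\I{\mathbf{I}}
\def\W{\mathbf{W}}\def\X{\mathbf{X}}\def\bO{\mathbf{O}}
\def\bb{\boldsymbol{b}}\def\be{\boldsymbol{e}}\def\bg{\boldsymbol{g}}
\def\bh{\boldsymbol{h}}\def\bu{\boldsymbol{u}}\def\bv{\boldsymbol{v}}
\def\x{\boldsymbol{x}}\def\y{\boldsymbol{y}}\def\z{\boldsymbol{z}}
\def\bxi{\boldsymbol{\xi}}\def\bet{\boldsymbol{\eta}}\def\bze{\boldsymbol{\zeta}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Prob}{Prob}
\DeclareMathOperator{\Reg}{Reg}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{On Recovering Self-Similar Images with a Kernel Denoiser\\ Learned from Compressed Measurements}
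\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel denoisers such as nonlocal means are used in Plug-and-Play (PnP) reconstruction because images repeat their own patches. The known exact recovery guarantee for these denoisers assumes that a kernel fitting the ground-truth is supplied in advance. In practice, the kernel has to be found from the measurements. We determine how many random measurements this takes. Consider $d$-dimensional images with $n$ pixels that contain at most $\kappa\ell^d$ distinct nonzero patches of side $\ell$, for every $\ell$. The patches, their locations and the real pixel values are all unknown. We give a polynomial-time algorithm that, from $\sqrt{\kappa n}\,\log^{O(1)}n$ Gaussian or Rademacher measurements, builds a kernel denoiser for which PnP recovery is exact with high probability. The algorithm is robust to noise and to departures from self-similarity. Exhaustive search needs only $O(\kappa\log^2n)$ measurements, but we show that the square root is a computational barrier. For $\kappa=n^\alpha$ with any $\alpha\in(0,1)$, a robust polynomial-time decoder using $n^{-\epsilon}\sqrt{\kappa n}$ Gaussian measurements would solve rank-one tensor regression below its conjectured threshold. For $\alpha>1/3$, it would do the same for tensor PCA.
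\end{abstract}

\section{Introduction}

In compressed sensing, an image $\bxi\in\R^n$ must be estimated from
\[
\bb=\A\bxi+\bet ,
\]
where $\A\in\R^{m\times n}$ is a random matrix with $m\ll n$ and $\bet$ is noise. Plug-and-Play (PnP) methods supply the missing information by running a denoiser inside an iterative solver \cite{VBW,Sreehari}. Many successful denoisers, including nonlocal means (NLM) \cite{NLM} and BM3D \cite{BM3D}, rest on self-similarity: a patch of an image tends to reappear elsewhere in the same image. This prior performs very well in compressed sensing experiments \cite{Peyre,Dong,DAMP}.

A kernel denoiser is a linear map $\W$ that averages pixels judged to be alike in some guide image. If $\W$ is symmetric with spectrum in $[0,1]$, it is the proximal map of a convex function \cite{Teodoro}. Gavaskar, Athalye and Chaudhury \cite{GAC} used this to write noiseless PnP recovery as
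\begin{equation}\label{eq:P0}\tag{$\mathrm{P}_0$}
\text{minimize }\ \x^\top(\I-\W)\W^\dagger\x\quad\text{subject to }\ \A\x=\A\bxi,\ \ \x\in\cR(\W),
\end{equation}
where $\cR(\W)$ is the range of $\W$. They found a sharp threshold.

\begin{theorem}[{\cite[Theorems 2.1 and 2.3]{GAC}}]\label{thm:GAC}
Let $\A$ be Gaussian, let $\W$ be independent of $\A$, and let $\bxi\in\cR(\W)$. If $m\geqslant\rank(\W)$, then almost surely $\bxi$ is the unique minimizer of \eqref{eq:P0}. If $m<\rank(\W)$ and $\W\bxi\neq\bxi$, then almost surely it is not a minimizer.
\end{theorem}

The hypotheses ask for a low-rank $\W$ that fits $\bxi$ and is available before any measurement is taken. This amounts to knowing where the repetitions are. As noted in \cite[Section 5.3]{GAC}, a practical $\W$ is computed from $\bb$, and the theorem then does not apply. Two questions follow.
\begin{enumerate}[label=(\roman*)]
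\item \textbf{Recovery without a guide.} Suppose we know only that $\bxi$ is self-similar. Can we efficiently compute, from $\A$ and $\bb$, a kernel denoiser for which \eqref{eq:P0} returns $\bxi$? Can the recovery be made robust?
\item \textbf{The cost of finding the kernel.} How many more measurements does this need than when the kernel is given?
\end{enumerate}

We answer both. Self-similarity is measured by a number $\kappa$, defined in Section \ref{sec:main} by counting patches. When the right kernel is given, $\kappa+1$ measurements suffice by Theorem \ref{thm:GAC}. We prove that about $\sqrt{\kappa n}$ measurements suffice to find it in polynomial time, which gives exact and robust recovery (Theorems \ref{thm:exact} and \ref{thm:robust}). We then prove that a polynomial improvement of this bound by any efficient robust decoder, PnP or otherwise, would break a standard hardness conjecture (Theorem \ref{thm:hard}). Thus self-similarity differs from sparsity, for which efficient decoders match exhaustive search up to a logarithmic factor. We are not aware of an earlier polynomial-time guarantee for this class from $o(n)$ i.i.d.\ measurements.

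Section \ref{sec:main} contains the results and the algorithm, and Section \ref{sec:proofs} the proofs. Related work and limitations are discussed in Section \ref{sec:discussion}.

\section{Exact and Robust Recovery}\label{sec:main}

Fix $d\geqslant1$. An image is a real function on $\Lambda=\{0,\ldots,N-1\}^d$, extended by zero to $\Z^d$, and $n=N^d$. The letters $C,c$ denote positive constants that depend only on $d$ and may change from line to line. We assume that $n$ is sufficiently large. As in \cite{GAC}, a \emph{subgaussian matrix} with $m$ rows has i.i.d.\ centered Gaussian or Rademacher entries of variance $1/m$. Running time counts arithmetic operations, square roots and comparisons on real numbers.

A patch of side $\ell$ of $\x$ is an array $(\x(a+t))_{t\in[0,\ell)^d}$ with $a\in\Z^d$. For an integer $1\leqslant\kappa\leqslant n$, define the closed set
\[
\Sigma_\kappa=\big\{\x\in\R^n:\ \x\text{ has at most }\kappa\ell^d\text{ distinct nonzero patches of side }\ell,\text{ for all }\ell\geqslant1\big\}.
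\]
For $d=1$, the smallest admissible $\kappa$ is, up to boundary effects, the substring complexity of \cite{RRRS,KNP}. A signal with $z$ Lempel--Ziv (LZ77) phrases lies in $\Sigma_{z+2}$. Hence $\Sigma_\kappa$ contains every signal made by $\kappa-2$ operations, each of which appends a real number or a copy of an earlier segment. In any dimension, $\Sigma_\kappa$ contains the $\kappa$-sparse images, and the textures with period at most $\kappa^{1/d}-2$ along each axis. An image in $\Sigma_\kappa$ takes at most $\kappa+1$ values.

No fixed $\W$ can serve this class when $m<n$. Indeed, $\Sigma_1$ contains the standard basis, so such a $\W$ must have full rank. Theorem \ref{thm:GAC} then forces $\W=\I$, for which the minimizer of \eqref{eq:P0} is not unique.

Our denoisers are \emph{partition filters}. Given a partition of $\Lambda$, the filter replaces each pixel by the mean of its class. It is a symmetric, doubly stochastic kernel denoiser with a $0/1$ kernel. It is also an orthogonal projection, whose rank is the number of classes.

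\subsection{Main Results}

The first two theorems concern the deterministic polynomial-time algorithm of Section \ref{sec:algorithm}. Its input is $(\A,\bb,\kappa)$, and its output is an image $\x^\ast$ together with a partition filter $\W$ of rank at most $\kappa+1$.

\begin{theorem}\label{thm:exact}
There is a constant $C_0=C_0(d)$ with the following property. Let $\A$ be an $m\times n$ subgaussian matrix with
\begin{equation}\label{eq:m}
m\geqslant\sqrt{\kappa n}\,\log^{C_0}n .
\end{equation}
Fix $\bxi\in\Sigma_\kappa$ and let $\bb=\A\bxi$. Then with probability at least $1-1/n$, we have $\x^\ast=\bxi$, and $\bxi$ is the unique minimizer of \eqref{eq:P0} for the computed $\W$.
\end{theorem}

No separation between distinct patches is assumed, and \eqref{eq:m} does not depend on the dynamic range of $\bxi$. The next theorem covers arbitrary images. The algorithm is told neither the noise level nor the model error.

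\begin{theorem}\label{thm:robust}
Let $\A$ be as in Theorem \ref{thm:exact}. Fix any $\bxi\in\R^n$ and $\bet\in\R^m$, and let $\bb=\A\bxi+\bet$. Then with probability at least $1-1/n$,
\[
\|\x^\ast-\bxi\|\leqslant(\log^{C_0}n)\big(\dist(\bxi,\Sigma_\kappa)+\|\bet\|\big).
\]
\end{theorem}

Without a limit on running time, far fewer measurements are enough. This follows from a standard union-of-subspaces argument \cite{BD}, which we record for comparison.

\begin{proposition}\label{prop:search}
Let $\A$ be subgaussian with $m\geqslant C\kappa\log^2n$, and fix $\bxi$ and $\bet$. With probability at least $1-1/n$, every minimizer of $\|\A\x-\bb\|$ over $\Sigma_\kappa$ is within $9\dist(\bxi,\Sigma_\kappa)+4\|\bet\|$ of $\bxi$.
\end{proposition}

To explain the gap between $\kappa$ and $\sqrt{\kappa n}$, we recall two planted problems. Fix an order $q\geqslant3$ and let $r\to\infty$. Draw $\bu_1,\ldots,\bu_q$ independently and uniformly from $\{\pm1\}^{r^d}$, and put
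\begin{equation}\label{eq:tensor}
p=r^{dq},\qquad \bv=p^{-1/2}\,\bu_1\otimes\cdots\otimes\bu_q\in\R^p .
\end{equation}
In \emph{tensor regression} one observes $\X\in\R^{m_1\times p}$ and $\X\bv+\bg$. In \emph{tensor PCA} one observes $\lambda\bv+\bg$. Here $\X$ and $\bg$ have independent standard Gaussian entries. An algorithm \emph{solves} the problem if, for all large $r$, its output is within distance $1/2$ of $\bv$ with probability at least $1/2$. It is conjectured that, for every fixed $q$ and $\gamma>0$, no polynomial-time algorithm does so when $m_1\leqslant p^{1/2-\gamma}$, respectively $\lambda^2\leqslant p^{1/2-\gamma}$. Evidence for these thresholds can be found in \cite{LZ,RM,ZX,KWB} and in Appendix \ref{app:lowdegree}.

\begin{theorem}\label{thm:hard}
Fix $\alpha\in(0,1)$ and $\epsilon>0$. Let $\kappa=\lfloor n^\alpha\rfloor$, and let $\A$ be Gaussian with $m\leqslant n^{-\epsilon}\sqrt{\kappa n}$ rows. Suppose that a randomized polynomial-time decoder, for all large $N$ and every fixed $\bxi\in\Sigma_\kappa$ and $\bet$, returns with probability at least $3/4$ an image within distance $n^{o(1)}\|\bet\|$ of $\bxi$. Then there exist $q$ and $\gamma>0$ such that:
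\begin{enumerate}[label=(\roman*)]
\item tensor regression of order $q$ is solved in polynomial time with some $m_1\leqslant p^{1/2-\gamma}$;
\item if $\alpha>1/3$, tensor PCA of order $q$ is solved in polynomial time with some $\lambda^2\leqslant p^{1/2-\gamma}$.
\end{enumerate}
\end{theorem}

Under the conjecture for tensor regression, robust recovery of $\Sigma_{n^\alpha}$ in polynomial time therefore takes $n^{(1+\alpha)/2+o(1)}$ Gaussian measurements. Exhaustive search takes $n^{\alpha+o(1)}$.

The square root has a simple source. In noise of variance $\sigma^2$ per pixel, the squared distance between two patches with $V$ pixels can be estimated to within about $\sigma^2\sqrt V$. An image in $\Sigma_\kappa$ need not show any repetition until it is cut into more than $\kappa$ patches, of volume $n/\kappa$. Matching these patches incurs a total error of about $\kappa\sigma^2\sqrt{n/\kappa}=\sigma^2\sqrt{\kappa n}$. The task is to get from this scale down to single pixels at no greater cost.

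\subsection{The Algorithm}\label{sec:algorithm}

\paragraph{The denoiser.}
Small patches are too noisy to be matched directly. We therefore match large patches first, average the matches, and use the averages to match smaller patches. Let $\ell_0$ be the smallest power of $4$ with $\kappa\ell_0^d\geqslant n$, and put
\begin{equation}\label{eq:scales}
\ell_{j+1}=\max\big(1,\ \ell_j^2/(4\ell_0)\big).
\end{equation}
Let $L$ be the first index with $\ell_L=1$. Each $\ell_j$ is a power of $4$, and $\ell_{j+1}\leqslant\ell_j/4$ for $j<L$. The ratio $4\ell_0/\ell_j$ is squared at each step before the last, so
\[
L\leqslant\log_2\log_2n+C .
\]
This matters because the analysis loses a constant factor at every scale.

A \emph{group} is a nonempty finite list $S$ of positions in $\Z^d$, with repetitions allowed. For an image $\x$, write
\[
\x_a=\x(a+\cdot),\qquad \x_S=\frac1{|S|}\sum_{a\in S}\x_a .
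\]
The \emph{size class} of $S$ is $\lfloor\log_2|S|\rfloor$. At scale $\ell$, let $Q_i=[-i\ell,(i+1)\ell)^d\cap\Z^d$, and call $s\in(-\ell,\ell)^d\cap\Z^d$ a \emph{shift}.

The denoiser takes $2L+1$ noisy copies of the image. It starts from the singleton groups $\{a\}$ with $a\in\ell_0\Z^d\cap\Lambda$. For $j=0,\ldots,L-1$, it takes two unused copies $\z,\z'$ and performs three steps at scale $\ell=\ell_j$.
\begin{enumerate}
\item \emph{Compare.} For groups $S,T$ in the same size class and a shift $s$, define the linear map
\[
\Delta_{S,T,s}\,\x=\sqrt{|S|}\;(\x_{S+s}-\x_T)\big|_{Q_2}.
\]
Let $c(S,T)=\min_s\max\big(0,\langle\Delta_{S,T,s}\z,\Delta_{S,T,s}\z'\rangle\big)$. If the size classes differ, let $c(S,T)=\infty$.
\item \emph{Merge.} Apply the greedy procedure of Lemma \ref{lem:greedy} to these costs, with $k$ equal to $16^d\kappa+1$ times the number of size classes present. This assigns to each group $S$ a leader $T$, and with it a minimizing shift $s$. Let $U_T$ be the concatenation of the lists $S+s$ assigned to $T$.
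\item \emph{Split.} The new groups are the translates $U_T+t$, for nonempty $U_T$ and $t\in\ell_{j+1}\Z^d\cap Q_1$.
\end{enumerate}
At the end, every pixel belongs to some group (Section \ref{sec:denoiser}). Assign each pixel to one group containing it. The output is the resulting partition filter applied to the last copy.

\paragraph{Level filters.}
Sort the entries of $\y\in\R^n$, and list the gaps between consecutive entries as $g_1(\y)\geqslant\cdots\geqslant g_{n-1}(\y)$. Put $g_0=\infty$, and $g_i=0$ for $i\geqslant n$. For $0\leqslant k<n$, let $\W_k(\y)$ be the partition filter obtained by cutting the sorted list at its $k$ largest gaps, with ties broken by a fixed rule. In particular, $\W_0$ is the global mean.

\paragraph{The reconstruction.}
Let $I=\lceil4\log_2n\rceil$, $J=I(2L+1)+2$ and $m_0=\lfloor m/J\rfloor$. Take $J$ disjoint blocks of $m_0$ rows of $(\A,\bb)$ and multiply them by $\sqrt{m/m_0}$. This gives independent subgaussian matrices $\G$ with data
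\[
\bb_\G=\G\bxi+\bet_\G,\qquad\|\bet_\G\|\leqslant\nu:=\sqrt{2J}\,\|\bet\| .
\]
Call two of the blocks $\G_1$ and $\G_2$, and reserve $2L+1$ of the others for each $i=1,\ldots,I$. An \emph{epoch} updates a filter $\W$ as follows.
\begin{enumerate}[label=(\alph*)]
\item Let $\y^0$ minimize $\|\G_1\x-\bb_{\G_1}\|$ over $\x\in\cR(\W)$. If there is a choice, take the minimizer of least norm.
\item For $i=1,\ldots,I$, form the gradient steps $\y^{i-1}+\G^\top(\bb_\G-\G\y^{i-1})$ for the blocks $\G$ reserved for $i$. Let $\y^i$ be the output of the denoiser on these copies. Call $\y=\y^I$ the \emph{guide}.
\item Let $\rho=2\|\bb_{\G_2}-\G_2\y\|$. Replace $\W$ by $\W_k(\y)$, where $k$ is the largest integer in $[0,\kappa]$ with $g_k(\y)>g_{k+1}(\y)+4\rho$.
\end{enumerate}
Starting from $\W_0$, run $\kappa+1$ epochs, all with the same blocks. Return the last guide as $\x^\ast$, together with the last filter.

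\section{Proofs of Main Results}\label{sec:proofs}

We write $\beta=\dist(\bxi,\Sigma_\kappa)$, and $\|\cdot\|_Q$ for the Euclidean norm of a restriction to $Q$. Two auxiliary lemmas are stated in Appendix \ref{app:aux}.

\subsection{Analysis of the Denoiser}\label{sec:denoiser}

An image in $\Sigma_\kappa$ may have $\kappa\ell^d$ patches of side $\ell$, but it has only $O(\kappa)$ up to shifts. The proof adapts the counting of first occurrences used for strings in \cite{RRRS,KNP}.

\begin{lemma}\label{lem:types}
Let $\x\in\Sigma_\kappa$ and $\ell\geqslant1$. Then $\Z^d$ can be partitioned into at most $16^d\kappa+1$ \emph{types} with the following property. If $a$ and $a'$ have the same type, then $\x_{a+s}=\x_{a'}$ on $Q_2$ for some shift $s$.
\end{lemma}

\begin{proof}
The positions with $\x_a=0$ on $Q_3$ form one type, for which $s=0$ works. For any other $a$, only finitely many $f$ satisfy $\x_f=\x_a$ on $Q_3$. Let $f(a)$ be the lexicographically first of them. The type of $a$ is the cell of the grid $\ell\Z^d$ that contains $f(a)$. If $a$ and $a'$ have the same type, then $s=f(a')-f(a)$ is a shift. For $t\in Q_2$ we have $s+t\in Q_3$, so
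\[
\x(a+s+t)=\x(f(a)+s+t)=\x(f(a')+t)=\x(a'+t).
\]

It remains to count the cells that meet the range $F$ of $f(\cdot)$. For $f\in F$ and $t\in Q_0$, the cube $f+t+[-4\ell,4\ell)^d$ contains $f+Q_3$. It therefore carries a nonzero patch of side $8\ell$. This is the first occurrence of that patch, since the lexicographic order is translation invariant and an earlier occurrence would contradict the minimality of $f$. Distinct points of $F+Q_0$ thus give distinct patches, and $|F+Q_0|\leqslant\kappa(8\ell)^d$. Choose one $f\in F$ in every cell that meets $F$. Each of the cubes $f+Q_0$ has $\ell^d$ points, and together they cover no point more than $2^d$ times. Hence there are at most $16^d\kappa$ such cells.
\end{proof}

We say that a sequence of random copies $\z=\bxi+\bze$ has \emph{noise level $\sigma$} if each copy satisfies, conditionally on the earlier ones,
\begin{equation}\label{eq:level}
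\Prob\big[\,|\langle\bze,\bv\rangle|>\sigma\|\bv\|\,\big]\leqslant n^{-11}\qquad\text{for every }\bv\in\R^n.
\end{equation}

\begin{proposition}\label{prop:denoiser}
If the $2L+1$ copies have noise level $\sigma$, then with probability at least $1-n^{-4}$ the output $\y$ of the denoiser satisfies
\[
\|\y-\bxi\|\leqslant\Gamma\big(\beta+(\kappa n)^{1/4}\sigma\big),\qquad\Gamma=\log^Cn .
\]
\end{proposition}

\begin{proof}
\emph{Step 1: geometry of the groups.} Consider all positions in all groups at level $j$, with multiplicity. We claim that the cubes $a+Q_0$ cover $\Lambda$, and that every cube of side $\ell_j$ contains at most $B_j=5^{dj}$ positions.

Both claims are clear for $j=0$. Covering is preserved because $a+Q_0\subseteq a+s+Q_1$, and the split tiles $a+s+Q_1$ by cubes of side $\ell_{j+1}$. For the second claim, fix a cube of side $\ell_{j+1}$. An old position $a$ contributes at most one new position $a+s+t$ to this cube. All the contributing $a$ lie in one cube of side $5\ell_j$, so there are at most $5^dB_j$ of them.

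At level $L$ we have $Q_0=\{0\}$, so every pixel lies in a group. Since $Q_3$ has side $7\ell_j$, every image $\x$ satisfies
\begin{equation}\label{eq:overlap}
\sum_S\sum_{a\in S}\|\x_a\|_{Q_3}^2\leqslant7^dB_j\|\x\|^2 .
\end{equation}
By convexity, $|S|\,\|\x_S\|_{Q_3}^2\leqslant7^dB_j\|\x\|^2$. Since $s+Q_2\subseteq Q_3$ and $|S|\leqslant2|T|$, we obtain the operator norm bound $\|\Delta_{S,T,s}\|^2\leqslant CB_j$.

\emph{Step 2: the number of groups.} Each level multiplies the number of positions by $(3\ell_j/\ell_{j+1})^d$. So there are never more than $C3^{dL}n\leqslant n^2$ positions. It follows that the denoiser runs in polynomial time, that there are at most $C\log n$ size classes, and that there are at most $C\kappa\log^2n$ leaders. Let $M_j$ be the number of groups at level $j$. Then
\[
M_0\leqslant2^d\kappa,\qquad M_{j+1}\leqslant C\kappa(\log^2n)(\ell_j/\ell_{j+1})^d .
\]
By \eqref{eq:scales}, $\ell_j^2/\ell_{j+1}\leqslant4\ell_0$. Also $\kappa\ell_0^d\leqslant4^dn$. Therefore
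\begin{equation}\label{eq:budget}
M_j\,\ell_j^{d/2}\leqslant C\kappa\,\ell_0^{d/2}\log^2n\leqslant\mu:=C\sqrt{\kappa n}\,\log^2n\qquad(0\leqslant j\leqslant L).
\end{equation}

\emph{Step 3: accuracy of the comparisons.} The groups at level $j$ are determined by the earlier copies. Let $\z=\bxi+\bze$ and $\z'=\bxi+\bze'$ be the two new copies. For each map $\Delta=\Delta_{S,T,s}$, apply \eqref{eq:level} to $\bze$ with the rows of $\Delta$ and with $\Delta^\top\Delta\bxi$. Apply it also to $\bze'$ with $\Delta^\top\Delta\z$. There are at most $n^4$ pairs of groups, $Cn$ shifts and $Cn$ rows. Hence all these bounds hold, at all levels, except with probability $CLn^{-5}$. In that case $\|\Delta\bze\|\leqslant\sigma\|\Delta\|\,|Q_2|^{1/2}$, and
\begin{align}
\big|\langle\Delta\z,\Delta\z'\rangle-\|\Delta\bxi\|^2\big|
&=\big|\langle\bze,\Delta^\top\Delta\bxi\rangle+\langle\bze',\Delta^\top\Delta\z\rangle\big|\nonumber\\
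&\leqslant\sigma\|\Delta\|\big(2\|\Delta\bxi\|+\|\Delta\bze\|\big)
\leqslant\tfrac12\|\Delta\bxi\|^2+\tau_j,\label{eq:compare}
\end{align}
where $\tau_j=CB_j\sigma^2\ell_j^{d/2}$. The same bound holds for the positive part of the inner product.

\emph{Step 4: a good assignment exists.} Define the scatter within groups by
\[
V_j=\sum_S\sum_{a\in S}\|\bxi_a-\bxi_S\|_{Q_3}^2 .
\]
The \emph{true cost} of an assignment $S\mapsto(T,s)$ is $\sum_S\|\Delta_{S,T,s}\bxi\|^2$. Choose $\x\in\Sigma_\kappa$ with $\|\bxi-\x\|=\beta$. Let $\delta_S=\min_{a\in S}\|\bxi_S-\x_a\|_{Q_3}$, attained at $a_S$. By \eqref{eq:overlap} applied to $\bxi-\x$,
\[
\sum_S|S|\,\delta_S^2\leqslant\sum_S\sum_{a\in S}\|\bxi_S-\x_a\|_{Q_3}^2\leqslant2V_j+2\cdot7^dB_j\beta^2 .
\]
Sort the groups into families according to their size class and the type of $a_S$. There are at most $k$ families. In each family, take as leader a group $T$ with the smallest $\delta_T$. For $S$ in that family, Lemma \ref{lem:types} gives a shift $s$ with $\x_{a_S+s}=\x_{a_T}$ on $Q_2$. Consequently
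\[
\|\bxi_{S+s}-\bxi_T\|_{Q_2}\leqslant\delta_S+\delta_T\leqslant2\delta_S .
\]
This assignment has true cost at most $H_j:=8V_j+8\cdot7^dB_j\beta^2$.

By \eqref{eq:compare}, its estimated cost is at most $\frac32H_j+M_j\tau_j$. By Lemma \ref{lem:greedy}, the assignment chosen by the algorithm has estimated cost at most $3H_j+2M_j\tau_j$. Using \eqref{eq:compare} again, the true cost of that assignment is at most $6(H_j+M_j\tau_j)$.

\emph{Step 5: growth of the scatter.} Let $Q_3'$ denote the cube $Q_3$ at scale $\ell_{j+1}$. For the translations $t$ used in the split, the cubes $t+Q_3'$ lie in $Q_2$, because $3\ell_{j+1}\leqslant\ell_j$. They cover each point at most $7^d$ times. A mean minimizes the sum of squared distances, so
\[
V_{j+1}\leqslant\sum_T\sum_t\sum_{a\in U_T}\|\bxi_a-\bxi_T\|_{t+Q_3'}^2\leqslant7^d\sum_T\sum_{a\in U_T}\|\bxi_a-\bxi_T\|_{Q_2}^2 .
\]
A group $S$ assigned to $(T,s)$ contributes to the last double sum the amount
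\[
\sum_{a\in S}\|\bxi_{a+s}-\bxi_{S+s}\|_{Q_2}^2+\|\Delta_{S,T,s}\bxi\|^2
\leqslant\sum_{a\in S}\|\bxi_a-\bxi_S\|_{Q_3}^2+\|\Delta_{S,T,s}\bxi\|^2 .
\]
Step 4 and \eqref{eq:budget} now give
\[
V_{j+1}\leqslant CV_j+CB_j(\beta^2+\mu\sigma^2).
\]
Since $V_0=0$, it follows that $V_L\leqslant C^L(\beta^2+\mu\sigma^2)$.

\emph{Step 6: the output.} Let $\W$ be the final partition filter of the denoiser. Consider the image that equals $\bxi_S(0)$ on the pixels assigned to $S$. It lies in $\cR(\W)$, and its squared distance from $\bxi$ is at most $V_L$. Hence $\|\W\bxi-\bxi\|^2\leqslant V_L$. Also $\rank(\W)\leqslant M_L\leqslant\mu$. Apply \eqref{eq:level} to the last copy $\z$, with an orthonormal basis of $\cR(\W)$. Except with probability $n^{-10}$,
\[
\|\W\z-\bxi\|^2=\|\W\bxi-\bxi\|^2+\|\W(\z-\bxi)\|^2\leqslant V_L+\mu\sigma^2 .
\]
Since $L\leqslant\log_2\log_2n+C$, the factor $C^L$ is at most a fixed power of $\log n$.
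\end{proof}

\subsection{Proof of Theorem \ref{thm:robust}}

Proposition \ref{prop:denoiser} will show that one epoch reduces the error by a polynomial factor, down to a floor set by $\beta$ and $\nu$. Exact recovery needs more epochs than we can afford to run on fresh measurements. The next lemma lets us reuse them. It shows that step (c) always selects a filter from a short list determined by $\bxi$ alone.

\begin{lemma}\label{lem:restart}
Let $\|\y-\bxi\|\leqslant\rho$, and choose $k$ as in step (c). Then $\W_k(\y)=\W_k(\bxi)$, and
\[
\dist\big(\bxi,\cR(\W_k(\y))\big)\leqslant7n^{5/2}(\rho+\beta).
\]
\end{lemma}

\begin{proof}
Order statistics are $1$-Lipschitz in the maximum norm. So the gap at any given place in the sorted list differs by at most $2\rho$ between $\y$ and $\bxi$. Since $g_k(\y)>g_{k+1}(\y)+4\rho$, the $k$ largest gaps occur at the same places for both vectors. Each of these gaps of $\y$ exceeds $4\rho$. Hence every pixel below such a cut has a smaller $\bxi$-value than every pixel above it, and the two partitions coincide.

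Let $\x\in\Sigma_\kappa$ be nearest to $\bxi$. It has at most $\kappa$ nonzero gaps, so $g_{\kappa+1}(\y)\leqslant2\|\y-\x\|_\infty\leqslant2(\rho+\beta)$. By the maximality of $k$,
\[
g_{k+1}(\y)\leqslant g_{\kappa+1}(\y)+4\kappa\rho\leqslant6n(\rho+\beta).
\]
On each class, $\y$ varies by at most $n\,g_{k+1}(\y)$. Thus $\y$ is within $6n^{5/2}(\rho+\beta)$ of $\cR(\W_k(\y))$, and the bound follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:robust}]
First consider one epoch started from a \emph{deterministic} partition filter $\W$ of rank at most $\kappa+1$. Write $D(\W)=\|\bxi-\W\bxi\|$. Since $J\leqslant C\log^2n$, we can choose $C_0$ so that $m_0\geqslant C\Gamma^2\sqrt{\kappa n}\log n$, with $C$ as large as needed. In particular, $m_0\geqslant C\kappa\log n$.

\emph{Step (a).} By Lemma \ref{lem:conc}, except with probability $n^{-4}$,
\begin{equation}\label{eq:inject}
\|\G_1\bu\|\geqslant\tfrac12\|\bu\|\ \text{ for all }\bu\in\cR(\W),\qquad\|\G_1(\bxi-\W\bxi)\|\leqslant2D(\W).
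\end{equation}
The vector $\G_1(\y^0-\W\bxi)$ is the orthogonal projection of $\bb_{\G_1}-\G_1\W\bxi$ onto $\G_1\cR(\W)$. Its norm is therefore at most $2D(\W)+\nu$. Hence $\|\y^0-\bxi\|\leqslant5D(\W)+2\nu$.

\emph{Step (b).} The error $\be=\bxi-\y^{i-1}$ is independent of the blocks reserved for iteration $i$. The gradient step with such a block $\G$ equals $\bxi+\bze$, where
\[
\langle\bze,\bv\rangle=\big(\langle\G\be,\G\bv\rangle-\langle\be,\bv\rangle\big)+\langle\bet_\G,\G\bv\rangle .
\]
Condition on $\y^{i-1}$. By Lemma \ref{lem:conc}, the copies have noise level $\sigma=C\sqrt{(\log n)/m_0}\,(\|\be\|+\nu)$. By Proposition \ref{prop:denoiser} and the choice of $m_0$, except with probability $n^{-4}$,
\[
\|\y^i-\bxi\|\leqslant\tfrac12\big(\|\y^{i-1}-\bxi\|+\nu\big)+\Gamma\beta .
\]
Since $2^{-I}\leqslant n^{-4}$, the guide satisfies
\begin{equation}\label{eq:guide}
\|\y-\bxi\|\leqslant5n^{-4}D(\W)+2(\nu+\Gamma\beta).
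\end{equation}

\emph{Step (c).} Now let $\be=\bxi-\y$, which is independent of $\G_2$. By Lemma \ref{lem:conc}, except with probability $n^{-4}$,
\[
\tfrac12\|\be\|^2\leqslant\|\G_2\be\|^2\leqslant2\|\be\|^2,\qquad|\langle\bet_{\G_2},\G_2\be\rangle|\leqslant\tfrac14\|\bet_{\G_2}\|\,\|\be\| .
\]
Since $\rho=2\|\G_2\be+\bet_{\G_2}\|$, these bounds give $\|\be\|\leqslant\rho\leqslant3(\|\be\|+\nu)$. By Lemma \ref{lem:restart}, the new filter $\W'$ belongs to
\[
\mathcal L=\big\{\W_k(\bxi):0\leqslant k\leqslant\min(\kappa,n-1)\big\},
\]
and
\begin{equation}\label{eq:next}
D(\W')\leqslant21n^{5/2}\big(\|\y-\bxi\|+\nu+\beta\big).
\end{equation}

\emph{All epochs.} The list $\mathcal L$ is deterministic and has at most $\min(\kappa+1,n)$ members. By a union bound, with probability at least $1-(I+2)n^{-3}\geqslant1-1/n$, all the estimates above hold simultaneously for every starting filter in $\mathcal L$. We work on this event. Since $\W_0\in\mathcal L$, the algorithm never leaves $\mathcal L$.

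Continue the epochs indefinitely, and let $E_h$ be the error of the guide in epoch $h$. By \eqref{eq:guide} and \eqref{eq:next},
\[
E_{h+1}\leqslant105n^{-3/2}(E_h+\nu+\beta)+2(\nu+\Gamma\beta)\leqslant\tfrac12E_h+3(\nu+\Gamma\beta).
\]
Hence $\limsup_hE_h\leqslant6(\nu+\Gamma\beta)$. For given $(\A,\bb)$, an epoch is a fixed map from $\mathcal L$ to itself. After $\kappa$ epochs, the filter therefore lies on a cycle of this map. So $(E_h)_{h\geqslant\kappa+1}$ is periodic, and
\[
\|\x^\ast-\bxi\|=E_{\kappa+1}\leqslant6\big(\sqrt{2J}\,\|\bet\|+\Gamma\beta\big).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:exact}}

\begin{proof}
Here $\beta=\nu=0$. On the event used in the previous proof, $\x^\ast=\bxi$. By \eqref{eq:next}, the returned filter satisfies $\bxi\in\cR(\W)$. It also belongs to $\mathcal L$, so $\G_1$ is injective on $\cR(\W)$ by \eqref{eq:inject}. The rows of $\G_1$ are rescaled rows of $\A$, so $\A$ is injective on $\cR(\W)$ as well. Thus $\bxi$ is the only feasible point of \eqref{eq:P0}.
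\end{proof}

\subsection{Proof of Proposition \ref{prop:search}}

\begin{proof}
Let $\x\in\Sigma_\kappa$. For every power of two $\ell\leqslant2N$, choose one position $a$ of each type, and call $\x_a|_{Q_1}$ a template. By Lemma \ref{lem:types}, every patch of side $\ell$ is contained in a template. It can therefore be specified by a type and a shift, using $O(\log n)$ bits. A template at scale $\ell\geqslant2$ consists of $6^d$ patches of side $\ell/2$. At scale $1$, each entry of a template is zero or one of at most $\kappa$ real values. The whole image is contained in one patch at the largest scale.

Hence $O(\kappa\log^2n)$ bits determine $\x$ as a linear function of $\kappa$ real numbers. In other words, $\Sigma_\kappa$ is covered by $e^{C\kappa\log^2n}$ subspaces of dimension at most $\kappa$. Now let $\x\in\Sigma_\kappa$ be nearest to $\bxi$, and apply Lemma \ref{lem:conc} to all sums of two of these subspaces and to $\bxi-\x$. With probability at least $1-1/n$, we have $\|\A\bu\|\geqslant\|\bu\|/2$ on $\Sigma_\kappa-\Sigma_\kappa$, and $\|\A(\bxi-\x)\|\leqslant2\beta$. Every minimizer $\hat\x$ then satisfies
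\[
\|\hat\x-\x\|\leqslant2\|\A(\hat\x-\x)\|\leqslant4\|\A\x-\bb\|\leqslant8\beta+4\|\bet\| .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:hard}}

We hide the unknown tensor among many others in a self-similar mosaic. Regard each $\bu_i$ in \eqref{eq:tensor} as an array on $[0,r)^d$. Then $\bv$ is the array on $[0,r^q)^d$ given by
\[
\bv\big(t_1+rt_2+\cdots+r^{q-1}t_q\big)=p^{-1/2}\prod_{i=1}^q\bu_i(t_i),\qquad t_1,\ldots,t_q\in[0,r)^d .
\]

\begin{lemma}\label{lem:mosaic}
Tile $[0,kr^q)^d\subseteq\Lambda$ by $K=k^d$ arrays of this form, and set all other pixels to zero. For every $\ell$, the resulting image has at most $C_1r^dK\ell^d$ distinct nonzero patches of side $\ell$, where $C_1=3^d2^{2^d}$.
\end{lemma}

\begin{proof}
If $\ell>r^q$, then at most $(kr^q+\ell)^d\leqslant(2k\ell)^d$ positions give a nonzero patch. Otherwise, take the least $i\geqslant0$ with $r^i\geqslant\ell$, so that $r^i\leqslant r\ell$. Within one tile, all aligned cubes of side $r^i$ agree up to sign. A patch lies in a $2\times\cdots\times2$ array of aligned cubes. It is determined by the tiles containing these cubes, by their $2^d$ signs, and by its offset in the array. For a nonzero patch, these data have at most $(2k+1)^d$, $2^{2^d}$ and $(r\ell)^d$ possible values, respectively.
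\end{proof}

The decoder needs many more rows than the tensor problem provides. The next lemma trades a few informative samples for many weak ones. For a unit vector $\bv\in\R^p$, let $\Reg(m,\theta)$ be the law of
\[
\big(\X,\ \theta\X\bv+\sqrt{1-\theta^2}\,\bg\big),
\]
where $\X\in\R^{m\times p}$ and $\bg\in\R^m$ are independent and standard Gaussian.

\begin{lemma}\label{lem:dilute}
Let $m\to\infty$. Without knowing $\bv$, one can produce in polynomial time a sample whose law is within total variation $o(1)$ of $\Reg(m,\theta)$, uniformly in $\bv$, from either of the following:
\begin{enumerate}[label=(\roman*)]
\item a sample $(\X,\y)$ of $\Reg(m_1,\omega)$, where $\omega\to0$, $m_1=o(m)$ and $\theta^2m=\omega^2m_1$;
\item a sample $\lambda\bv+\bg$, where $\theta^2m=\lambda^2=o(\sqrt m)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In case (i), append independent standard Gaussian rows to $\X$ to obtain $\tilde\X\in\R^{m\times p}$, and put $\bu=(\y/\|\y\|,\mathbf0)\in\R^m$. In case (ii), pad the single row $(\lambda\bv+\bg)^\top$ in the same way, and let $\bu$ be the first basis vector. Draw an independent standard Gaussian $\bh\in\R^m$. Draw $\bO$ uniformly among the orthogonal matrices with $\bO\bu=\bh/\|\bh\|$. The output is $(\X',\bh)$, where $\X'=\bO\tilde\X$.

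The output law and $\Reg(m,\theta)$ share three properties. First, $\bh$ is standard Gaussian. Second, the restriction of $\X'$ to $\bv^\perp$ is standard Gaussian and independent of $(\X'\bv,\bh)$. For the output, this holds because the restriction of $\tilde\X$ to $\bv^\perp$ is independent of $(\tilde\X\bv,\bO,\bh)$. Third, given $\bh$, the law of $\X'\bv$ is invariant under the orthogonal maps that fix $\bh$.

It therefore suffices to compare, given $\bh$, the joint laws of two scalars: the component of $\X'\bv$ along $\bh$, and the squared norm of its orthogonal part. In case (i) we also condition on $\y$, so that $\X\bv\sim\cN(\omega\y,(1-\omega^2)\I)$. The two scalars are then independent, with the following laws:
\[
\begin{array}{lll}
\Reg(m,\theta):&\cN(\theta\|\bh\|,\,1-\theta^2),&(1-\theta^2)\chi^2_{m-1};\\[2pt]
\text{case (i)}:&\cN(\omega\|\y\|,\,1-\omega^2),&(1-\omega^2)\chi^2_{m_1-1}+\chi^2_{m-m_1};\\[2pt]
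\text{case (ii)}:&\cN(\lambda,\,1),&\chi^2_{m-1}.
\end{array}
\]
The variables $\|\bh\|-\sqrt m$ and $\|\y\|-\sqrt{m_1}$ have bounded second moments, and $\theta,\omega\to0$. So with probability $1-o(1)$, each law of the first scalar is within $o(1)$ of $\cN(\theta\sqrt m,1)$.

For the second scalar, recall that the total variation distance between $\chi_k^2$ and $\cN(k,2k)$ tends to zero as $k\to\infty$. In case (i), condition further on the variable $\chi^2_{m_1-1}$, which equals $m_1+o(\sqrt m)$ with probability $1-o(1)$. Each law is then an affine image of a $\chi^2$ law with $m(1+o(1))$ degrees of freedom. It has mean $m-\theta^2m+o(\sqrt m)$ and variance $2m(1+o(1))$. Hence each is within $o(1)$ of $\cN(m-\theta^2m,2m)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
Decreasing $\epsilon$ only weakens the hypothesis. We may thus assume that $\epsilon<\min(\alpha,1-\alpha)$, and for part (ii) that $\epsilon<3\alpha-1$. Fix an integer $q\geqslant4/\epsilon$. Given $r$, let $N=\lceil r^{q/(1-\alpha)}\rceil$, so that
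\[
p\leqslant n^{1-\alpha}=(1+o(1))p,\qquad r^d\leqslant n^{\epsilon/4}.
\]
Let $k$ be the largest integer with $C_1r^dk^d\leqslant\kappa$, and put $K=k^d$. Then $K\geqslant cn^{\alpha-\epsilon/4}$ and $Kp\leqslant n$. By Lemma \ref{lem:mosaic}, a mosaic of $K$ tensors fits in $\Lambda$ and belongs to $\Sigma_\kappa$. Set
\[
\bar m=\big\lfloor n^{(1+\alpha)/2-\epsilon}\big\rfloor,\quad m_1=\Big\lceil\frac{\bar m\,n^{\epsilon/2}}K\Big\rceil,\quad\omega=\frac1{\log n},\quad\lambda^2=\theta^2\bar m=\omega^2m_1 .
\]
Then $m\leqslant\bar m$ and $m_1=o(\bar m)$. For large $r$,
\begin{equation}\label{eq:params}
\lambda^2\leqslant m_1\leqslant Cn^{(1-\alpha)/2-\epsilon/4}\leqslant p^{1/2-\epsilon/8},\qquad\theta^{-2}\leqslant Kn^{-\epsilon/2}\log^2n .
\end{equation}
If $\epsilon<3\alpha-1$, then also $\lambda^2=o(\sqrt{\bar m})$.

Given a tensor regression instance, multiply its responses by $\omega$ and add independent Gaussian noise of variance $1-2\omega^2$. This gives a sample of $\Reg(m_1,\omega)$. For either problem, Lemma \ref{lem:dilute} now produces a pair $(\X',\bh)$ within $o(1)$ of $\Reg(\bar m,\theta)$. At a cost of $o(1)$ in probability, we assume that the pair has exactly this law. We keep its first $m$ rows.

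Choose a tile $\iota$ uniformly at random. Let $\bxi$ be the mosaic with the unknown $\bv$ in tile $\iota$, and with independent draws of \eqref{eq:tensor}, made by us, in the other tiles. Let $\sqrt m\,\A$ have the columns of $\X'$ on tile $\iota$, and fresh standard Gaussian columns elsewhere. Add to $\bh/(\theta\sqrt m)$ the known contribution of the other tiles to $\A\bxi$. The result is
\[
\bb=\A\bxi+\bet,\qquad\mathbb E\|\bet\|^2\leqslant\theta^{-2},
\]
where $\A$, $\bxi$, $\bet$ and $\iota$ are mutually independent.

Run the decoder on $(\A,\bb)$ and call its output $\hat\x$. By \eqref{eq:params} and Markov's inequality, $\|\hat\x-\bxi\|^2\leqslant Kn^{-\epsilon/4}$ with probability at least $3/4-o(1)$. On this event, at most a fraction $4n^{-\epsilon/4}$ of the tiles have error greater than $1/2$. Since $\iota$ is independent of $(\hat\x,\bxi)$, the restriction of $\hat\x$ to tile $\iota$ is within $1/2$ of $\bv$ with probability at least $3/4-o(1)$. The running time is polynomial in $p$. This proves both parts with $\gamma=\epsilon/8$.
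\end{proof}

\section{Discussion}\label{sec:discussion}

\subsection{Relation to Existing Work}

The closest results are those of \cite{GAC}, where the kernel is given, and those on universal compressed sensing, where the signal structure is unknown. Minimum complexity pursuit \cite{JMB} is not computable. The decoder of \cite{JP} solves a discrete optimization problem for which no polynomial-time guarantee is given. The method of \cite{Beygi} is efficient when a projection onto the signal class is available, but we know of no efficient projection onto $\Sigma_\kappa$. Theorem \ref{thm:hard} indicates that this difficulty is intrinsic. With Gaussian measurements, even Lempel--Ziv compressibility cannot be exploited robustly and efficiently at its information-theoretic rate, unless the tensor conjecture fails.

The framework of \cite{DAMP} predicts the number of measurements from the risk of the denoiser, and step (b) follows the same principle. The new ingredient is a denoiser with a provable risk on $\Sigma_\kappa$. Earlier risk bounds for NLM concern cartoon images and certain textures \cite{ASW}. Averaging groups of matched patches is familiar from \cite{NLM,BM3D}. Our hierarchy of groups resembles the block trees analyzed in \cite{KNP}, which are built from a fully known string. A related two-dimensional complexity measure appears in \cite{CM}.

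The order $\sqrt{\kappa n}$ is known for total variation minimization on one-dimensional signals with $\kappa$ jumps \cite{CX}. There it is a limitation of one convex program, on a small subclass of $\Sigma_{O(\kappa)}$. A computational gap for clustering at a single scale is studied in \cite{EGV}. Random rotations were used in average-case reductions in \cite{BBH}.

\subsection{Dependence of $\W$ on $\A$}

Our filter depends on $\A$, and this dependence is controlled in two ways. Within an epoch, each decision uses its own block of rows. Between epochs, Lemma \ref{lem:restart} discards everything about the past except an index in a list of at most $\kappa+1$ matrices fixed by $\bxi$. Estimates proved for a filter independent of $\A$ then carry over at the price of a union bound. This device is similar in spirit to the rounding used in replicable learning \cite{ILPS}.

\subsection{Closing Remarks and Future Work}

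Theorems \ref{thm:exact} and \ref{thm:robust} are unconditional. They hold for each fixed image and noise vector, and not uniformly over all of them. We have not optimized the power of the logarithm or the running time, and we make no claim about practical performance.

The optimality of $\sqrt{\kappa n}$ is conditional on the tensor conjectures, and it concerns robust decoders with i.i.d.\ Gaussian matrices. It does not cover other sensing matrices. Nor does it cover decoders that tolerate almost no noise, such as the lattice methods available for integer signals \cite{GZ}. It would be interesting to know whether the usual practice of repeatedly rebuilding an NLM kernel with one patch size reaches the same threshold, or whether several scales are necessary.

\appendix
\section{Appendix}

\subsection{Auxiliary Results}\label{app:aux}

Parts (i) and (ii) below are the Bernstein and Hoeffding inequalities \cite[Chapter 2]{Vershynin}. Part (iii) is the usual net argument; see \cite[Lemma 5.1]{BDDW} and the appendix of \cite{GAC}.

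\begin{lemma}\label{lem:conc}
Let $\G$ be an $m\times n$ subgaussian matrix. Fix $\bu,\bv\in\R^n$, $\bet\in\R^m$, a subspace $U\subseteq\R^n$, and $1\leqslant t\leqslant m$.
\begin{enumerate}[label=(\roman*)]
\item With probability at least $1-e^{-t}$, $|\langle\G\bu,\G\bv\rangle-\langle\bu,\bv\rangle|\leqslant C\sqrt{t/m}\,\|\bu\|\|\bv\|$.
\item With probability at least $1-e^{-t}$, $|\langle\bet,\G\bv\rangle|\leqslant C\sqrt{t/m}\,\|\bet\|\|\bv\|$.
\item With probability at least $1-2\cdot24^{\dim U}e^{-cm}$, $\|\G\x\|\geqslant\|\x\|/2$ for all $\x\in U$.
\end{enumerate}
\end{lemma}

The following guarantee for non-metric $k$-median is due in essence to Lin and Vitter \cite{LV}. We include the standard greedy proof.

\begin{lemma}\label{lem:greedy}
Let $c(S,T)\in[0,\infty]$ be the cost of assigning item $S$ to leader $T$, in a set of $M$ items. Let $\mathrm{OPT}<\infty$ be the least total cost achievable with at most $k$ leaders. In polynomial time, one can find an assignment with at most $2(k\log M+1)$ leaders and total cost at most $2\,\mathrm{OPT}$.
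\end{lemma}

\begin{proof}
Let $h=\lfloor k\log M\rfloor+1$, so that $M(1-1/k)^h<1$. For each finite cost value $\vartheta$, run $h$ steps of greedy set cover, where $T$ covers $S$ if $c(S,T)\leqslant\vartheta$. This covers all items when $\vartheta$ is the largest cost used by an optimal assignment. The least successful $\vartheta$ is therefore at most $\mathrm{OPT}$, and it gives total cost at most $M\cdot\mathrm{OPT}$.

Now add $h$ further leaders, each time choosing one that lowers the total cost the most. At any stage, the savings offered separately by the optimal leaders sum to at least the current excess over $\mathrm{OPT}$. Each step thus multiplies a positive excess by at most $1-1/k$, and the final excess is at most $\mathrm{OPT}$.
\end{proof}

\subsection{Evidence for the Tensor Regression Threshold}\label{app:lowdegree}

For the prior \eqref{eq:tensor}, the usual low-degree calculation \cite{KWB,LZ} is short. Compare $\Reg(m_1,1/\sqrt2)$, averaged over $\bv$, with $\Reg(m_1,0)$. By Mehler's formula, the part of the likelihood ratio of degree at most $2D$ has squared norm
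\[
\sum_{i=0}^D\binom{m_1+i-1}{i}2^{-i}\,\mathbb E\langle\bv,\bv'\rangle^i\leqslant1+\sum_{i=1}^D\Big(\frac{m_1D^{q/2}}{\sqrt p}\Big)^i,
\]
where $\bv'$ is an independent copy of $\bv$. The inequality holds because $\langle\bv,\bv'\rangle$ is a product of $q$ independent averages of $r^d$ signs, each with $i$th moment at most $(i/r^d)^{i/2}$. When $m_1\leqslant p^{1/2-\gamma}$, the right side is $1+o(1)$ for all $D\leqslant p^{\gamma/q}$. This supports the conjecture but does not prove it.

\end{document}
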